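# One step, one norm: A short proof of the guarantees of closed-loop robust MPC

Claude

*Autonomous unpublished manuscript*

**Abstract**—The closed-loop robust model predictive control (MPC) method of Parsi, Bartos, Srivastava, Gros and Smith applies to linear systems with polytopic model perturbations, bounded disturbances and compact polytopic constraints. Its main theorem gives recursive feasibility, constraint satisfaction and regional input-to-state stability. It assumes that the offline design conditions hold, that the initial problem is feasible, and that the origin is interior to the set of feasible states. A short, self-contained proof is given under the same assumptions. The square root of the MPC cost is treated as a norm, so that a single convex combination yields both a feasible successor and a contraction. No regularity of the value function, Schur complement or Lyapunov theorem is needed. The proof also gives an explicit exponential rate and a linear disturbance gain on the whole feasible set.

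## I. Introduction

Model predictive control (MPC) chooses each input by optimizing a finite plan for the future, subject to constraints on states and inputs [1]. When the model is uncertain, three properties have to be established: the optimization must stay feasible, the true system must respect the constraints, and the closed loop must be stable. Constraint tightening methods obtain them by planning with a nominal model inside smaller constraint sets [2], [3].

Parsi et al. [4] showed that the tightenings can be designed from the uncertainty of a single time step. Their main result, [4, Theorem 4], establishes all three properties for the resulting controller, with stability understood as input-to-state stability (ISS).

The proof in [4] has two parts. Feasibility is obtained by averaging candidate inputs over the vertices of the perturbation set. Stability is obtained by showing that the optimal cost is an ISS Lyapunov function. This second part uses the piecewise quadratic structure of parametric quadratic programs [5] and a comparison-function lemma [6]. It then splits a cross term, averages over the vertices again between two Schur complements, and applies the ISS Lyapunov theorem [7].

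The present note starts from the fact that the square root of the cost is a norm on plans. At each vertex, the design conditions place the updated plan in the intersection of the feasible polytope with a ball of this norm. That intersection is convex, so one average settles feasibility and cost decrease together.

The ingredients have precedents. The vertex-dependent candidates and their averaging come from [4], and studying predictions as a dynamical system in an augmented space goes back at least to [8]. The closest stability arguments are those of Liao-McPherson et al. [9] and Belgioioso et al. [10], who use the square root of the optimal cost as an ISS Lyapunov function for suboptimal MPC. Both first prove that this function is Lipschitz continuous, through properties of the solution map, and both restrict the initial state and the disturbance size. Here the triangle inequality is applied to the candidate plan, so no continuity is required.

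This note makes two contributions. First, it proves [4, Theorem 4] in full from two elementary lemmas, without invoking any result of [4]–[10]. Second, under the same assumptions, it replaces the unspecified comparison functions by an explicit exponential estimate. Numbering and comparisons refer to the March 2023 arXiv version of [4]; the journal version was not consulted.

### A. Notation

The Euclidean norm is $\|\cdot\|$, and $(a,b)$ stacks the vectors $a$ and $b$. The relations $\le,\ge$ are element-wise, and $\prec,\succ$ refer to definiteness. The smallest eigenvalue of a symmetric matrix is $\rho_{\min}(\cdot)$, and $\mathbb N_{n_1}^{n_2}=\{n_1,\dots,n_2\}$. The classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning. Finally, $\|\mathbf w_{[0:k-1]}\|=\max_{0\le i<k}\|w_i\|$, which is zero for $k=0$.

## II. Problem formulation

The setting is that of [4]. The system is $x_{k+1}=f(x_k,u_k,w_k,\Delta_k)$, where

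$$
f(x,u,w,\Delta)=Ax+Bu+B_ww+B_p\Delta\,(D_xx+D_uu+D_ww).\tag{1}
$$

The perturbation $\Delta_k$ lies in $\mathcal P=\operatorname{co}\{\Delta^1,\dots,\Delta^{n_\Delta}\}$, and the disturbance $w_k$ lies in $\mathcal W=\{w\mid H_ww\le h_w\}$. The pair $(x_k,u_k)$ is required to stay in $\mathcal C=\{(x,u)\mid Fx+Gu\le b\}$. Both $\mathcal W$ and $\mathcal C$ are compact and contain the origin.

### A. Online optimization

A *plan at $x$* is a vector $\mathbf s=(x,\hat u_0,\dots,\hat u_{N-1})$. Its nominal states are $\hat x_0=x$ and $\hat x_{i+1}=A\hat x_i+B\hat u_i$, and the matrix $\mathbf S$ is defined by $\mathbf{Ss}=(\hat x_0,\dots,\hat x_N,\hat u_0,\dots,\hat u_{N-1})$. Given a terminal set $\{x\mid Yx\le z\}$ and tightenings $t_0,\dots,t_N$, the plan is *feasible* if

$$
F\hat x_i+G\hat u_i\le b-t_i\quad (i\in\mathbb N_0^{N-1}),\qquad Y\hat x_N\le z-t_N.\tag{2}
$$

These inequalities are stacked as $\mathbf H_{xu}\mathbf{Ss}\le\mathbf b-\mathbf t$. Let $\mathbb P_0$ be the polyhedron of feasible plans, and let $\mathbb P_{0,x}$ be its projection onto the state.

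Both sets are compact. Indeed, a recession direction of $\mathbb P_0$ satisfies $F\hat x_i+G\hat u_i\le0$ for all $i<N$. As $\mathcal C$ contains the origin and no ray, each $(\hat x_i,\hat u_i)$ vanishes, and so does the direction.

For weights $Q_x,Q_u,Q_N\succ0$, the cost of a plan is

$$
\|\mathbf s\|_J^2:=\hat x_N^\top Q_N\hat x_N+\sum_{i=0}^{N-1}\big(\hat x_i^\top Q_x\hat x_i+\hat u_i^\top Q_u\hat u_i\big)=\mathbf s^\top\mathbf S^\top Q_s\mathbf S\,\mathbf s,\tag{3}
$$

where $Q_s$ is the block-diagonal matrix of the weights. This quadratic form is positive definite, so $\|\cdot\|_J$ is a norm. With $q=\sqrt{\rho_{\min}(Q_x)}$, every plan at $x$ satisfies

$$
q\|x\|\le\|\mathbf s\|_J.\tag{4}
$$

At the state $x=x_k$, the controller solves

$$
v(x):=\min\{\|\mathbf s\|_J\mid \mathbf s\in\mathbb P_0\text{ is a plan at }x\}\tag{5}
$$

and applies the input $\hat u_0$ of the minimizer. This problem is feasible exactly when $x\in\mathbb P_{0,x}$. Its minimizer is that of the quadratic program in [4], whose optimal value is $v(x)^2$.

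### B. Offline design

For each $j\in\mathbb N_1^{n_\Delta}$, the design selects gains $K^j$, $M_i^j$ and $K_{i,\Delta}^j$. They define the updated plan

$$
\begin{aligned}
\Phi^j(\mathbf s,w)&=\big(f(x,\hat u_0,w,\Delta^j),\ \hat u^j_0,\dots,\hat u^j_{N-1}\big),\\
\hat u^j_i&=\hat u_{i+1}+M_i^jB_ww+K^j_{i,\Delta}\,(x,\hat u_0),
\end{aligned}\tag{6}
$$

where $\hat u_N$ stands for $K^j\hat x_N$. The map $\Phi^j$ is linear, and the matrices $\mathbf C_K^j,\mathbf C_M^j$ of [4] are those for which

$$
\mathbf S\,\Phi^j(\mathbf s,w)=\mathbf C_K^j\mathbf s+\mathbf C_M^jw.\tag{7}
$$

A feasible point of the offline optimization in [4] has $t_0\ge0$ and provides, for every $j$, a matrix $\Lambda^j$ with

$$
\Lambda^j\ge0,\qquad
\Lambda^j\begin{bmatrix}\mathbf H_{xu}\mathbf S&0\\0&H_w\end{bmatrix}=\mathbf H_{xu}\begin{bmatrix}\mathbf C_K^j&\mathbf C_M^j\end{bmatrix},\qquad
\Lambda^j\begin{bmatrix}\mathbf b-\mathbf t\\h_w\end{bmatrix}\le\mathbf b-\mathbf t.\tag{8}
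$$

Its remaining constraints are not needed in the proof. The terminal weight is chosen so that, for some $\epsilon>0$, some block-diagonal $P\succ0$ and every $j$,

$$
(1+\epsilon)\,\mathbf C_K^{j\top}Q_s\mathbf C_K^j-\mathbf S^\top Q_s\mathbf S\prec-P.\tag{9}
$$

Throughout, $\gamma:=(1+\epsilon)^{-1/2}\in(0,1)$, and $c>0$ is any constant with $\|\Phi^j(0,w)\|_J\le c\|w\|$ for all $j$ and $w$. Such a constant exists by linearity.

## III. Feasibility and contraction in one step

The first lemma describes what the design achieves in one time step.

**Lemma 1.** *Let (8) and (9) hold. For every $\mathbf s=(x,\hat u_0,\dots,\hat u_{N-1})\in\mathbb P_0$, $w\in\mathcal W$ and $\Delta\in\mathcal P$, there is a plan $\mathbf s^+\in\mathbb P_0$ at $f(x,\hat u_0,w,\Delta)$ with*

$$
\|\mathbf s^+\|_J\le\gamma\|\mathbf s\|_J+c\|w\|.\tag{10}
$$

*Proof.* Put $\mathbf s^j=\Phi^j(\mathbf s,w)$. By (7) and (8),

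$$
\mathbf H_{xu}\mathbf S\mathbf s^j=\Lambda^j\begin{bmatrix}\mathbf H_{xu}\mathbf{Ss}\\H_ww\end{bmatrix}\le\Lambda^j\begin{bmatrix}\mathbf b-\mathbf t\\h_w\end{bmatrix}\le\mathbf b-\mathbf t,
$$

so $\mathbf s^j\in\mathbb P_0$. By (3), (7) and (9), $(1+\epsilon)\|\Phi^j(\mathbf s,0)\|_J^2\le\|\mathbf s\|_J^2$. Hence

$$
\|\mathbf s^j\|_J\le\|\Phi^j(\mathbf s,0)\|_J+\|\Phi^j(0,w)\|_J\le\gamma\|\mathbf s\|_J+c\|w\|.
$$

Write $\Delta=\sum_j\tau_j\Delta^j$ as a convex combination, and set $\mathbf s^+=\sum_j\tau_j\mathbf s^j$. Since $f$ is affine in $\Delta$, this is a plan at $f(x,\hat u_0,w,\Delta)$. Since $\mathbb P_0$ and norm balls are convex, it is feasible and satisfies (10). ∎

The same contraction forces the zero plan to be feasible, which bounds the optimal cost.

**Lemma 2.** *Let (8) and (9) hold, and let $\mathbb P_{0,x}$ contain the ball $\{\|x\|\le r\}$ with $r>0$. Put $R=\max_{\mathbf s\in\mathbb P_0}\|\mathbf s\|_J$. Then*

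$$
v(x)\le\frac Rr\,\|x\|\qquad\forall x\in\mathbb P_{0,x}.\tag{11}
$$

*Proof.* Let $\mathbf s$ have least norm in $\mathbb P_0$. Lemma 1 with $w=0$ gives $\|\mathbf s\|_J\le\|\mathbf s^+\|_J\le\gamma\|\mathbf s\|_J$. Thus $\mathbf s=0$, so $0\in\mathbb P_0$ and $v(0)=0$.

If $0<\|x\|\le r$, multiply a feasible plan at $rx/\|x\|$ by $\|x\|/r$. The result is a plan at $x$ of norm at most $R\|x\|/r$. It is feasible because $\mathbb P_0$ is convex and contains $0$. If $\|x\|>r$, then $v(x)\le R\le R\|x\|/r$. ∎

## IV. Closed-loop properties

### A. Main theorem

The notion of stability is the one used in [4].

**Definition 1 (Regional ISS [6]).** *Let $\mathbb X$ be a compact set with the origin in its interior. The closed loop is ISS in $\mathbb X$ if $\mathbb X$ is robustly positively invariant and there are $\beta\in\mathcal{KL}$ and $\lambda\in\mathcal K$ such that*

$$
\|x_k\|\le\beta(\|x_0\|,k)+\lambda(\|\mathbf w_{[0:k-1]}\|)
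$$

*for all $x_0\in\mathbb X$, all $k\ge0$, and all admissible disturbances and perturbations.*

The following is [4, Theorem 4], with the estimate (12) added.

**Theorem 1.** *Let $t_0\ge0$, let (8) and (9) hold, and let the origin be an interior point of $\mathbb P_{0,x}$. Suppose that (5) is feasible at $x_0$. Then, for all sequences $w_k\in\mathcal W$ and $\Delta_k\in\mathcal P$, the closed loop formed by (1) and (5) has the following properties.*

*(a) Problem (5) is feasible at $x_k$ for all $k\ge0$.*

*(b) $(x_k,u_k)\in\mathcal C$ for all $k\ge0$.*

*(c) The closed loop is ISS in $\mathbb P_{0,x}$. With $r$ and $R$ as in Lemma 2,*

$$
\|x_k\|\le\frac{R}{qr}\,\gamma^k\|x_0\|+\frac{c}{q(1-\gamma)}\,\|\mathbf w_{[0:k-1]}\|.\tag{12}
$$

*Proof.* If $x_k\in\mathbb P_{0,x}$, apply Lemma 1 to the optimal plan at $x_k$. It gives $x_{k+1}\in\mathbb P_{0,x}$ and

$$
v(x_{k+1})\le\gamma\,v(x_k)+c\|w_k\|.\tag{13}
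$$

Thus $\mathbb P_{0,x}$ is robustly positively invariant, and (a) follows by induction. The constraint (2) with $i=0$ gives $Fx_k+Gu_k\le b-t_0\le b$, which is (b). Finally, (4) and iteration of (13) give

$$
q\|x_k\|\le v(x_k)\le\gamma^kv(x_0)+\frac{c}{1-\gamma}\|\mathbf w_{[0:k-1]}\|,
$$

and (11) turns this into (12). The two terms of (12) define a $\mathcal{KL}$ function and a $\mathcal K$ function that serve for every $x_0\in\mathbb P_{0,x}$. This proves (c). ∎

### B. Discussion

*1) What has been removed.* The feasibility argument is that of [4] in condensed form, and it uses only the immediate direction of Farkas' lemma. The saving is in the stability argument:

| Step | Proof in [4] | Present proof |
|---|---|---|
| Separating the disturbance | Cauchy–Schwarz and Fenchel inequalities | Triangle inequality |
| Passing from vertices to $\mathcal P$ | Second average, between two Schur complements | The average already used for feasibility |
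| Upper bound on the cost | Parametric quadratic programming [5] and [6, Lemma 4] | Scaling one plan |
| Concluding ISS | ISS Lyapunov theorem [7, Lemma 3.5] | Geometric series |

The last step is the elementary estimate for linear recursions, as in [7, Example 3.4] and [9]. Treating small and large states separately in Lemma 2 is also a standard device [1].

*2) The zero plan.* Any $\mathcal K$ function bound on the optimal cost requires $v(0)=0$, that is, $\mathbf b-\mathbf t\ge0$. This inequality is a design constraint in [3], whereas [4] neither imposes nor verifies it. Lemma 2 shows that it follows from the stated assumptions.

*3) The interior-point assumption.* The offline optimization in [4] also requires $\pm\alpha e_i\in\mathbb P_{0,x}$ for some $\alpha>0$ and every coordinate vector $e_i\in\mathbb R^{n_x}$. For that design the interior-point assumption holds automatically, with $r=\alpha/\sqrt{n_x}$ by convexity.

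*4) Strong recursive feasibility.* The feasibility part of Lemma 1 uses neither (9) nor optimality. Hence (a) and (b) hold whichever feasible plan is applied at each step. The vertex criterion of [4, Theorem 2] has the same explanation. The successors $f(x,\hat u_0,w,\Delta)$, $\Delta\in\mathcal P$, form the convex hull of the vertex successors. They therefore all lie in the convex set $\mathbb P_{0,x}$ if and only if the vertex successors do.

## V. Illustrative example

A scalar system shows that the rate and the disturbance gain in (12) cannot be reduced in general. Fix $\epsilon>0$ and $0<a<\gamma$, and consider

$$
x_{k+1}=u_k+a\Delta_kx_k+w_k,\qquad|\Delta_k|\le1,\quad|w_k|\le1-a,
$$

with constraints $|x|\le1$ and $|u|\le1$. Take $N=1$, the terminal set $[-1,1]$, unit weights, zero tightenings and zero gains. Then $\|\mathbf s\|_J^2=x^2+2\hat u_0^2$, the vertex updates are $(\pm ax+w,\,0)$, and $q=c=1$ are admissible.

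Each inequality in $|\pm ax+w|\le1$ is $a$ times a state constraint plus a disturbance constraint, and the other updated constraints read $0\le1$. This gives (8). Condition (9) holds for small $P$ because $(1+\epsilon)a^2<1$.

The optimal input is zero. For $\Delta_k\equiv1$ and $w_k\equiv w$, the state is

$$
x_k=a^kx_0+\frac{1-a^k}{1-a}\,w .
$$

As $a\uparrow\gamma$, its rate $a$ and gain $1/(1-a)$ approach the values $\gamma$ and $1/(1-\gamma)$ in (12).

## VI. Conclusions

Under the design conditions of [4], every feasible plan has a feasible successor whose norm is smaller by a fixed factor, up to a term proportional to the disturbance. Starting from a feasible state, this single fact gives recursive feasibility and constraint satisfaction. When the origin is interior to the set of feasible states, it also gives exponential ISS with a linear gain on that whole set. The proof requires only convexity, compactness and the triangle inequality.
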